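# Path-Following in Õ(√m) Iterations for Linear Programming Problems with m Equations and Variable Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a path-following method for linear programming problems with $m$ equations, $n$ variables, and variable upper bounds in which each child has one parent. From the near-central starting point with parameter $\mu^0$ required by Todd's method, it reaches duality gap $\epsilon$ in $\sqrt m\,(\ln 4n)^{O(1)}\ln(2+n\mu^0/\epsilon)$ iterations, whatever the number and sizes of the families. Earlier bounds for iterations of comparable cost are of order $\sqrt n$ when $m\ll n$ and most variables are children. Each iteration uses two matrices of order $m+1$, and a randomized variant solves only polylogarithmically many linear systems with them. For bounds nested to depth $h$, the polylogarithmic factor becomes $(h+\ln 4n)^{O(h+1)}$. We assume exact real arithmetic.

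**Key words:** linear programming, variable upper bounds, weighted barrier functions, interior-point algorithms, leverage scores.

## 1 Introduction

Variable upper bounds are known not to enlarge the linear systems of an interior-point method. Our purpose is to show that, up to logarithmic factors, they need not increase the number of iterations either. We start from the work of Todd [15], whose path-following method takes $O(\sqrt p\,\ln(p\mu^0/\epsilon))$ iterations when there are $2p$ inequalities. We replace $\sqrt p$ by $\sqrt m$ times a power of $\ln n$.

Implicit treatment of these bounds goes back to Schrage [12] for the simplex method. Choi and Goldfarb [3] gave a primal-dual method, and Freund and Todd [7] treated simple bounds. The closest later result is that of Lee and Sidford [10], who need $\tilde O(\sqrt m)$ linear systems when there are only *simple* bounds. (The symbol $\tilde O$ suppresses logarithmic factors.) If $J$ indexes the variable upper bounds, their method must either add $|J|$ equations or work in the null space of the equations. This gives $\tilde O(\sqrt{\min\{m+|J|,\,n-m\}})$.

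The dual problem can be written in $m$ variables, so the universal barrier [11] yields $\tilde O(\sqrt m)$ iterations, but these require volume computations. That formulation has exponentially many inequalities in the family size. The logarithmic factors in the barriers of [10] and of Song and Zhang [13] therefore become powers of the family size. A better barrier for the primal cone cannot help either: the cone has a $|J|$-dimensional cube as a section, so every self-concordant barrier for it has parameter at least $|J|$ [11, Proposition 2.3.6].

Let $N=\{1,\dots,n\}$ be the node set of a rooted forest, and let $k(j)$ be the parent of a non-root $j$. We write $h(j)$ for the number of proper ancestors of $j$ and put $h:=\max_j h(j)$. The set $T(j)$ consists of $j$ and its descendants, and $T^\circ(j):=T(j)\setminus\{j\}$. We consider

$$(P)\quad \min\{c^\top x: Ax=b,\ x\in C\},\qquad (D)\quad \max\{b^\top y: A^\top y+s=c,\ s\in C^*\},$$

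where $A$ is $m\times n$ with columns $a_j$,

$$C:=\{x\ge 0:\ x_j\le x_{k(j)}\text{ for every non-root } j\},$$

and $C^*$ is the dual cone. The duality gap of a feasible pair is $x^\top s$.

The problem of [15] is the case $h\le1$. Its free variables can be pivoted out in advance, which lowers $m$ and leaves the bounds unchanged, and we suppose this done. Simple upper bounds on the parents give $h=2$, after scaling and adding a root fixed at one. As in [15], we assume:

- (A1) $F^0(P):=\{x\in\operatorname{int}C:Ax=b\}$ is nonempty;
- (A2) the optimal set of $(P)$ is nonempty and bounded;
- (A3) $A$ has rank $m\ge1$.

Real arithmetic operations, including $\exp$ and $\ln$, have unit cost.

From [10] we take the weighted central path, weights based on leverage scores with a perturbed exponent, mixed norms, and the tracking of weights by an exponential potential. We also draw on the versions of these ideas in [1, 2]. Variable upper bounds add two difficulties. A parent's effective column turns as its children move, and arbitrarily many children act on one parent. We deal with the first by scaling columns according to depth. We deal with the second by giving each node a small share of its descendants' weight, and by using a norm with one term for each subtree.

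Section 2 develops these tools, and Section 3 gives the algorithm. The main results are Theorems 3.1 and 3.2, and Corollary 3.1 specializes them to the setting of [15]. The exponents of the logarithms are large, and we make no claim about practical performance.

## 2 Analysis

Section 2.1 introduces the barrier, Section 2.2 the weights and norms, and Section 2.3 the projections. Section 2.4 proves the contraction property on which the method rests. Section 2.5 treats Newton steps and dual solutions.

Throughout, we set

$$\alpha:=\frac1{C_0(h+\ln 4n)},\quad \kappa:=\alpha^6,\quad \Gamma:=\alpha^{-4},\quad \Lambda:=\Gamma^8,\quad M:=\Lambda^{2h+1}.$$

Here $C_0$ is a sufficiently large absolute constant. The constants in $O(\cdot)$ estimates within proofs do not depend on $C_0$, so each can be absorbed by a factor $1/\alpha$.

### 2.1 A weighted barrier function for int C

Let $x\in\operatorname{int}C$. For a non-root $j$ with $k=k(j)$, put

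$$z_j:=x_j/x_k,\qquad \Psi^j(x):=-\ln x_j-\ln(x_k-x_j)+\ln x_k .$$

For a root, put $z_j:=0$ and $\Psi^j(x):=-\ln x_j$. Given weights $w>0$, our barrier is $\Psi_w:=\sum_j w_j\Psi^j$. For one family with unit weights, it is the known barrier for the epigraph of the $\ell_\infty$-norm in other coordinates (see [8, 11]).

We describe a direction $d$ at $x$ by its relative changes

$$\xi_j:=\frac{d_j}{x_j},\qquad \xi'_j:=\frac{d_k-d_j}{x_k-x_j},\qquad \pi_j:=\xi_k,$$

with $\xi'_j=\pi_j=0$ at a root. Let $\delta_j:=\xi_j-\xi'_j$ and $\varphi_j:=\xi_j+\xi'_j-\pi_j$. Omitting the index $j$, we have $\pi=z\xi+(1-z)\xi'$, and hence

$$\xi=\pi+(1-z)\delta,\qquad \xi'=\pi-z\delta,\qquad \varphi=\pi+(1-2z)\delta=(1-z)\xi+z\xi'. \tag{2.1}$$

Thus each of $\xi_j,\xi_j',\pi_j,\varphi_j$ is a combination, with coefficients in $[-1,1]$, of the $\delta_i$ with $j\in T(i)$.

Moreover, $d=\sum_j\delta_jq^j$, where $q^j$ equals $(1-z_j)x$ on $T(j)$ and vanishes elsewhere. We call $\delta$ the *coordinates of $d$ at $x$*. If $\bar A$ has columns $\bar a_j:=Aq^j$, then $Ad=\bar A\delta$ and $\bar A$ has rank $m$.

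Differentiation gives $\nabla\Psi_w(x)^\top d=-\sum_jw_j\varphi_j$ and

$$E(\delta,\delta):=d^\top\nabla^2\Psi_w(x)d=\sum_jw_j(\xi_j^2+\xi_j'^2-\pi_j^2)=\sum_jw_j\big(\varphi_j^2+2z_j(1-z_j)\delta_j^2\big). \tag{2.2}$$

We also use $E$ for the associated bilinear form, which is positive definite.

### 2.2 Weights and metrics

Write $W:=\operatorname{Diag}(w)$ and $w(S):=\sum_{i\in S}w_i$. Define

$$\hat a_j:=\Lambda^{h(j)}w_j^{-1/2-\alpha}\bar a_j,\qquad H:=\sum_j\hat a_j\hat a_j^\top,\qquad \sigma_j:=\hat a_j^\top H^{-1}\hat a_j .$$

The leverage scores $\sigma_j$ lie in $[0,1]$ and sum to $m$. The target weights and the residual $r=r(x,w)$ are

$$g_j:=\sigma_j+\frac1n+\kappa\,w(T^\circ(j)),\qquad r_j:=\ln(w_j/g_j). \tag{2.3}$$

We call $(x,w)$ *balanced* if $\|r\|_\infty\le\alpha^2$. Let $\langle f,f'\rangle_w:=\sum_jw_jf_jf'_j$, with norm $\|\cdot\|_w$.

**Proposition 2.1** *If $(x,w)$ is balanced, then*

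$$w_j\ge\frac1{2n},\qquad \sigma_j\le2w_j,\qquad w(T(j))\le\frac{3w_j}{\kappa},\qquad w(N)\le3m. \tag{2.4}$$

*Also, every vector $f=W^{-1}\bar A^\top y$ satisfies $\|f\|_\infty=O(\Lambda^h)\|f\|_w$.*

**Proof.** The first three inequalities follow from $g_j\le2w_j$. The fourth follows from $w(N)\le\exp(\alpha^2)(m+1+\kappa h\,w(N))$. In particular, $w_j^{\pm\alpha}=O(1)$. For the last claim, substitute $\hat a_j^\top y=\Lambda^{h(j)}w_j^{1/2-\alpha}f_j$ into $(\hat a_j^\top y)^2\le\sigma_j\sum_i(\hat a_i^\top y)^2$. □

We now define a seminorm for each subtree and combine these into one norm:

$$\|f\|_j:=\Big(\frac1{w_j}\sum_{i\in T(j)}w_if_i^2\Big)^{1/2},\qquad \Lambda_j:=\Lambda^{h+1+h(j)},$$

$$|||f|||:=\max\Big\{\|f\|_w,\ \max_j\frac{\|f\|_j}{\Lambda_j}\Big\}.$$

All of these are monotone in the $|f_i|$. Let $[f]_j$ be the largest $|f_i|$ over the proper ancestors $i$ of $j$, or zero at a root. Under (2.4),

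$$|f_j|\le\|f\|_j\le\sqrt{3/\kappa}\,\|f\|_\infty,\qquad [f]_j\le\frac{\Lambda_j}\Lambda|||f|||,\qquad \frac{\|f\|_\infty}M\le|||f|||\le\sqrt{3m}\,\|f\|_\infty. \tag{2.5}$$

Sums over ancestors and over descendants are denoted by

$$f^\uparrow_j:=\sum_{i:\,j\in T(i)}|f_i|,\qquad f^\downarrow_j:=\frac1{w_j}\sum_{i\in T(j)}w_i|f_i|.$$

Thus $|\xi|,|\xi'|,|\pi|,|\varphi|\le\delta^\uparrow$ componentwise.

**Proposition 2.2** *Suppose $w(T(j))\le 3w_j/\kappa$ for all $j$. Then $\|f^\uparrow\|_w$ and $\|f^\downarrow\|_w$ are at most $\frac\Gamma4\|f\|_w$, and*

$$\|f^\downarrow\|_j\le\tfrac\Gamma4\|f\|_j,\qquad\|f^\uparrow\|_j\le\tfrac\Gamma4(\|f\|_j+[f]_j).$$

*Hence $|||f^\uparrow|||$ and $|||f^\downarrow|||$ are at most $\frac\Gamma2|||f|||$. Moreover, at every $x\in\operatorname{int}C$,*

$$\Gamma^{-1}\|\delta\|_w\le E(\delta,\delta)^{1/2}\le\Gamma\|\delta\|_w. \tag{2.6}$$

**Proof.** The Cauchy–Schwarz inequality gives

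$$w_j(f_j^\downarrow)^2\le\frac3\kappa\sum_{i\in T(j)}w_if_i^2,\qquad (f_j^\uparrow)^2\le(h+1)\sum_{i:\,j\in T(i)}f_i^2.$$

Summing shows that both operations increase $\|\cdot\|_w$ by a factor of at most $\sqrt{3(h+1)/\kappa}$. For the subtree bounds, apply this to the restriction of $f$ to $T(j)$. The proper ancestors of $j$ add at most $h[f]_j$ to each component of $f^\uparrow$ there. Since $(h+1)\sqrt{3/\kappa}\le\Gamma/4$, the first assertions follow.

Let $t_j:=(\varphi_j^2+2z_j(1-z_j)\delta_j^2)^{1/2}$, so that $E(\delta,\delta)=\|t\|_w^2$ and $t\le2\delta^\uparrow$. By (2.1),

$$\xi=z\pi+(1-z)\varphi+2z(1-z)\delta,\qquad\delta=(1-2z)(\varphi-\pi)+4z(1-z)\delta.$$

Therefore $|\xi_j|\le|\pi_j|+2t_j$ and $|\delta_j|\le|\pi_j|+3t_j$. Induction from the roots gives $|\delta|\le3t^\uparrow$, and (2.6) follows. □

### 2.3 Projections

Let $P_x(f)$ be the solution of

$$\max_\delta\{\langle f,\delta\rangle_w-\tfrac12E(\delta,\delta):\ \bar A\delta=0\}.$$

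The next result bounds this map. It also shows that a subtree is only weakly affected by the components of $f$ outside it.

**Theorem 2.1** *Let $(x,w)$ be balanced. Then $|||P_x(f)|||\le2\Gamma^2|||f|||$. If $f$ vanishes on $T(j)$, then*

$$\|P_x(f)\|_j\le2\Gamma^5(\Lambda_j/\Lambda)\,|||f|||.$$

**Proof.** Let $|||f|||=1$ and $\delta=P_x(f)$. By optimality, there is an $f'=W^{-1}\bar A^\top y$ such that

$$E(\delta,\tilde\delta)=\langle f+f',\tilde\delta\rangle_w\quad\text{for all }\tilde\delta\in\mathbb R^n. \tag{2.7}$$

Taking $\tilde\delta=\delta$ and using (2.6), we get $E(\delta,\delta)^{1/2}\le\Gamma$ and $\|\delta\|_w\le\Gamma^2$. Then (2.6) and (2.7) give $\|f+f'\|_w\le\Gamma^2$, so $\|f'\|_w\le2\Gamma^2$. By Proposition 2.1 and (2.5), for every $j$,

$$\|f'\|_j\le\Gamma^3\Lambda^h\le\Gamma^3\Lambda_j/\Lambda.$$

Now let $\tilde\delta$ equal $\delta$ on $T(j)$ and zero elsewhere. Its vector $\tilde\varphi$ is supported on $T(j)$. On that set, the vector $\varphi$ belonging to $\delta-\tilde\delta$ has the constant value $\pi_j$. Hence

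$$E(\tilde\delta,\tilde\delta)=\langle f+f',\tilde\delta\rangle_w-\pi_j\sum_{i\in T(j)}w_i\tilde\varphi_i .$$

Since $|\pi_j|\le h[\delta]_j$, Cauchy–Schwarz, (2.4) and (2.6) give

$$E(\tilde\delta,\tilde\delta)^{1/2}\le\Gamma\sqrt{w_j}\,\big(\|f+f'\|_j+[\delta]_j\big).$$

A second use of (2.6) yields

$$\|\delta\|_j\le\Gamma^2\big(\|f\|_j+\Gamma^3\Lambda_j/\Lambda+[\delta]_j\big).$$

Suppose inductively that $\|\delta\|_i\le2\Gamma^2\Lambda_i$ for the proper ancestors $i$ of $j$. Then $[\delta]_j\le2\Gamma^2\Lambda_j/\Lambda$, and so

$$\|\delta\|_j\le\Gamma^2\|f\|_j+2\Gamma^5\Lambda_j/\Lambda\le2\Gamma^2\Lambda_j.$$

This proves both claims. □

The linear algebra has the form found in [15, Section 2.4]. Call $\tilde AD\tilde A^\top$ a *reduced matrix* if $D$ is positive diagonal and the columns of $\tilde A$ satisfy

$$\tilde a_k=a_k+\sum_{j:\,k(j)=k}\zeta_j\tilde a_j$$

for some scalars $\zeta_j$. The matrix $H$ is reduced, with $\zeta_j=z_j$. So is $A(\nabla^2\Psi_w)^{-1}A^\top$, because the Hessian has the sparsity pattern of the forest, and eliminating children before parents causes no fill. Note that $\operatorname{nnz}(\tilde A)\le(h+1)\operatorname{nnz}(A)$, where nnz counts nonzero entries.

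### 2.4 Central paths

We first determine how the leverage scores vary. A dot denotes a derivative.

**Proposition 2.3** *At a balanced pair, let $x$ have a velocity with coordinates $\delta$, and let $\ln w$ have velocity $\nu$. Put $\psi:=2\varphi-(1+2\alpha)\nu$. There is a symmetric matrix $Q$, depending only on $(x,w)$, with $0\preceq Q\preceq\operatorname{Diag}(\sigma)$ and*

$$\|W^{-1}(\dot\sigma-Q\psi)\|_w=O(\Gamma/\Lambda)\|\delta\|_w. \tag{2.8}$$

*Furthermore,*

$$|\dot\sigma_j|/w_j=O\big(|\psi_j|+\delta_j^\downarrow+\|\psi\|_w+\|\delta\|_w\big). \tag{2.9}$$

**Proof.** On $T(j)$, the velocity of $x$ is $\xi_jx+\sum_{i\in T^\circ(j)}\delta_iq^i$. The logarithmic derivative of $1-z_j$ is $-z_j\delta_j$. Hence

$$\dot{\bar a}_j=\varphi_j\bar a_j+(1-z_j)\sum_{i\in T^\circ(j)}\delta_i\bar a_i.$$

It follows that $\dot{\hat a}_j=\frac12\psi_j\hat a_j+\rho_j$, where

$$\rho_j:=(1-z_j)\sum_{i\in T^\circ(j)}\delta_i\,\Lambda^{h(j)-h(i)}(w_i/w_j)^{1/2+\alpha}\,\hat a_i .$$

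After a fixed change of basis in $\mathbb R^m$, we may assume $H=I$ at the given pair. Then $\|\hat a_i\|_2^2=\sigma_i\le2w_i$, so $\|\rho_j\|_2=O(\sqrt{w_j}\,\delta_j^\downarrow/\Lambda)$. Differentiating $\sigma_j$ gives

$$\dot\sigma_j=\sigma_j\psi_j+2\hat a_j^\top\rho_j-\hat a_j^\top(Z_1+Z_2)\hat a_j,$$

where $Z_1:=\sum_i\psi_i\hat a_i\hat a_i^\top$ and $Z_2:=\sum_i(\hat a_i\rho_i^\top+\rho_i\hat a_i^\top)$.

The matrix $\Pi$ with entries $(\hat a_i^\top\hat a_j)^2$ is positive semidefinite and nonnegative, and has row sums $\sigma_j$. So $Q:=\operatorname{Diag}(\sigma)-\Pi$ lies between $0$ and $\operatorname{Diag}(\sigma)$, and $(Q\psi)_j=\sigma_j\psi_j-\hat a_j^\top Z_1\hat a_j$. In the Frobenius norm,

$$\|Z_1\|_F^2=\psi^\top\Pi\psi\le2\|\psi\|_w^2,\qquad\|Z_2\|_F\le2\Big(\sum_i\|\rho_i\|_2^2\Big)^{1/2}=O(\Gamma/\Lambda)\|\delta\|_w.$$

These bounds give (2.9). They also give (2.8), because

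$$\sum_j\frac{(\hat a_j^\top\rho_j)^2}{w_j}\le2\sum_j\|\rho_j\|_2^2,\qquad\sum_j\frac{(\hat a_j^\top Z_2\hat a_j)^2}{w_j}\le2\sum_j\|Z_2\hat a_j\|_2^2=2\|Z_2\|_F^2.\quad\square$$

From (2.3),

$$\dot r_j=\nu_j-\frac1{g_j}\Big(\dot\sigma_j+\kappa\sum_{i\in T^\circ(j)}w_i\nu_i\Big). \tag{2.10}$$

In particular, (2.9), (2.5) and Proposition 2.2 show that

$$\|\dot r\|_\infty=O(\Gamma M)\,|||\delta|||\quad\text{when }\nu=0. \tag{2.11}$$

Until Section 3.2, we assume that the feasible region is bounded. For $\mu>0$, the function $c^\top x+\mu\Psi_w(x)$ is strictly convex on $F^0(P)$ and tends to infinity at its relative boundary. Its minimizer, the *center* $x(\mu w)$, is a smooth function of the product $\mu w$.

Fix $\mu$, let $\ln w$ have velocity $\nu$, and let $x$ follow the center. Write $U\nu$ for the resulting velocity of $r$. The next theorem shows that the weights can be used to steer the residual.

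**Theorem 2.2** *If $(x(\mu w),w)$ is balanced, then the velocity of the center satisfies $|||\delta|||\le\Gamma^3|||\nu|||$, and*

$$|||\nu-\tfrac\alpha9U\nu|||\le(1-\alpha^2/20)\,|||\nu|||.$$

**Proof.** Differentiating the optimality conditions gives $E(\delta,\tilde\delta)=\langle\nu,\tilde\varphi\rangle_w$ whenever $\bar A\tilde\delta=0$. By (2.1), this says that $\delta=P_x(f)$ for a vector $f$ with $|f|\le\nu^\downarrow$. Theorem 2.1 gives the first claim.

We next prove contraction in $\|\cdot\|_w$. Let $\|\nu\|_w=1$. From $\|\varphi\|_w^2\le E(\delta,\delta)=\langle\nu,\varphi\rangle_w$ we obtain

$$\|2\varphi-\nu\|_w\le1,\qquad E(\delta,\delta)\le1,\qquad\|\delta\|_w\le\Gamma. \tag{2.12}$$

The operator $S:=\exp(-\alpha^2)W^{-1}Q$ is self-adjoint for $\langle\cdot,\cdot\rangle_w$, with spectrum in $[0,1]$. In (2.10) we use (2.8), the relation $g_j=(1+O(\alpha^2))w_j$, and the bound $\kappa\|\nu^\downarrow\|_w\le\alpha^2$. This gives

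$$\|U\nu-(\nu-S\psi)\|_w=O(\alpha^2).$$

With $t:=\|S\nu\|_w\le1$,

$$\langle\nu,S\psi\rangle_w=\langle S\nu,2\varphi-\nu\rangle_w-2\alpha\langle S\nu,\nu\rangle_w\le t-2\alpha t^2\le1-2\alpha.$$

Thus $\langle\nu,U\nu\rangle_w\ge\alpha$ and $\|U\nu\|_w\le3$. Expanding the square, we find for every $\nu$ that

$$\|\nu-\tfrac\alpha9U\nu\|_w\le(1-\alpha^2/18)\|\nu\|_w. \tag{2.13}$$

It remains to treat the subtrees. Let $|||\nu|||\le1$, fix $j$, and split $\nu=\nu^{\rm in}+\nu^{\rm out}$ into its parts on and off $T(j)$. By (2.13),

$$\|\nu^{\rm in}-\tfrac\alpha9U\nu^{\rm in}\|_j\le(1-\alpha^2/18)\|\nu^{\rm in}\|_w/\sqrt{w_j}\le(1-\alpha^2/18)\Lambda_j.$$

Now let $f,\delta,\varphi,\psi$ refer to $\nu^{\rm out}$. Since $f$ vanishes on $T(j)$, Theorem 2.1 gives $\|\delta\|_j\le\Gamma^6\Lambda_j/\Lambda$. The first claim and (2.5) give $[\delta]_j\le\Gamma^3\Lambda_j/\Lambda$. By Proposition 2.2, both $\|\varphi\|_j$ and $\|\delta^\downarrow\|_j$ are at most $\Gamma^7\Lambda_j/\Lambda$.

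For $i\in T(j)$ we have $\psi_i=2\varphi_i$ and $(U\nu^{\rm out})_i=-\dot\sigma_i/g_i$. So (2.9), (2.12) and (2.5) imply

$$\|U\nu^{\rm out}\|_j=O(\Gamma^7\Lambda_j/\Lambda+\Gamma^2)=O(\alpha^4)\Lambda_j.$$

As $\|\nu^{\rm out}\|_j=0$, adding the two estimates completes the proof. □

### 2.5 Duality gaps and near-central points

For $x,x^*\in\operatorname{int}C$, put

$$u_j:=\Big|\ln\frac{x_j}{x_j^*}\Big|+\Big|\ln\frac{x_{k(j)}-x_j}{x^*_{k(j)}-x^*_j}\Big|,$$

omitting the second term at a root. For fixed $w$, the quantity $|||u|||$ is a distance between $x$ and $x^*$. We say that the points are *$t$-close* if it is at most $t$. By Proposition 2.2, a curve whose velocity has coordinates $\delta$ has speed at most $\Gamma|||\delta|||$ in this distance. Set $\beta:=M^{-2}$.

The Newton step $d$ at $x$, with multiplier $y$ and slack $s$, is defined by

$$s:=c-A^\top y=-\mu\nabla\Psi_w(x)-\mu\nabla^2\Psi_w(x)d,\qquad Ad=0. \tag{2.14}$$

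**Theorem 2.3** *Let $x^*=x(\mu w)$ satisfy $\|r(x^*,w)\|_\infty\le\alpha^2/2$, and let $x\in F^0(P)$ be $\beta$-close to $x^*$. Then*

*(i) $x+d$ lies in $F^0(P)$ and is $(\beta/8)$-close to $x^*$;*

*(ii) $s\in\operatorname{int}C^*$ and $x^\top s\le5m\mu$;*

*(iii) $\|r(x,w)-r(x^*,w)\|_\infty\le\alpha^8$.*

**Proof.** (i) We use coordinates at $x^*$. Let $\delta^+$ be those of $x+d-x^*$, and let $\tilde\delta$ be those of any $\tilde d$ with $A\tilde d=0$.

Each $\Psi^j$ is a sum of at most three terms $\mp\ln\ell(x)$ with $\ell$ linear. For such a term, let $t,t^+,\tilde t$ be the values of $\ell(\cdot)/\ell(x^*)$ at $x-x^*$, $x+d-x^*$ and $\tilde d$. Since $\pi_j$ is a convex combination of $\xi_j$ and $\xi'_j$, we have $|t|\le2u_j\le2/M$ in all three cases. Also, $|t^+|\le(\delta^+)_j^\uparrow$.

Subtracting the optimality condition at $x^*$ from (2.14) gives

$$\sum\pm\, w_j\,\frac{t^2+t^+}{(1+t)^2}\,\tilde t=0,$$

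where the sum runs over all the terms. Since $E(\delta^+,\tilde\delta)=\sum\pm\, w_jt^+\tilde t$, it follows that

$$E(\delta^+,\tilde\delta)=\sum\pm\, w_j\Big(t^+-\frac{t^2+t^+}{(1+t)^2}\Big)\tilde t.$$

The expression in parentheses is $O(1/M)\,(u_j+(\delta^+)_j^\uparrow)$. Hence $\delta^+=P_{x^*}(f)$ for some $f$ with $|f|\le O(1/M)\,(u+(\delta^+)^\uparrow)^\downarrow$. Theorem 2.1 and Proposition 2.2 yield

$$|||\delta^+|||\le O(\Gamma^4/M)\,(\beta+|||\delta^+|||).$$

As $M\ge\Gamma^8$, we get $|||\delta^+|||=O(\Gamma^{-4})\beta$. Thus every $|t^+|<1/2$, and $x+d$ is interior. Its distance from $x^*$ is at most $4|||(\delta^+)^\uparrow|||\le\beta/8$.

(ii) We now use coordinates at $x$. By (i) and (2.5), all relative changes of $d$ are $O(1/M)$.

Regard a nonzero $\tilde x\in C$ as a direction. Its vectors $\tilde\xi,\tilde\xi',\tilde\varphi$ are nonnegative, and $\tilde\xi_j+\tilde\xi_j'=\tilde\varphi_j+\tilde\pi_j$. Induction from the roots gives $\tilde\xi+\tilde\xi'\le\tilde\varphi^\uparrow$. Hence $\tilde\varphi\ne0$ and $|\tilde\delta|\le\tilde\varphi^\uparrow$. By (2.2) and (2.4),

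$$|\tilde x^\top\nabla^2\Psi_w(x)d|\le O(1/M)\sum_jw_j\tilde\varphi_j^\uparrow\le O\Big(\frac1{\kappa M}\Big)\sum_jw_j\tilde\varphi_j\le\frac12\sum_jw_j\tilde\varphi_j.$$

So $\tilde x^\top s/\mu$ lies between $\frac12$ and $\frac32$ times the positive number $\sum_jw_j\tilde\varphi_j$. This shows that $s\in\operatorname{int}C^*$. For $\tilde x=x$ every $\tilde\varphi_j$ equals one, which gives the bound on the gap.

(iii) Along the segment from $x^*$ to $x$, the velocity has coordinates $|\delta|\le4u$. While the pair remains balanced, (2.11) gives $\|\dot r\|_\infty=O(\Gamma/M)\le\alpha^8$. By continuity it remains balanced throughout, and (iii) follows. □

## 3 Algorithms

Section 3.1 describes an iteration that can move $\mu$ in either direction. Section 3.2 shows how to start and bounds the number of iterations. Section 3.3 accounts for their cost.

### 3.1 A path-following method

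Set

$$\eta:=M^{-3},\qquad\gamma:=\alpha^3\eta/\sqrt m,\qquad\Phi:=\sum_j\cosh\big(\Gamma\, r_j(x(\mu w),w)\big).$$

We call $(x,w,\mu)$ *admissible* if $\Phi\le64Mn^2$ and $x\in F^0(P)$ is $(\beta/2)$-close to $x(\mu w)$. The bound on $\Phi$ implies

$$\|r(x(\mu w),w)\|_\infty\le\frac{\ln(128Mn^2)}\Gamma=O\big(\alpha^3\ln(1/\alpha)\big)\le\frac{\alpha^2}4. \tag{3.1}$$

One iteration consists of the following steps.

1. Estimate each $\sigma_j$ at $(x,w)$ within a factor $\exp(\pm1/M)$. Let $\hat r$ be the resulting estimate of (2.3), and put $v_j:=\sinh(\Gamma\hat r_j)$.
2. Find $\nu$ maximizing $v^\top\nu$ subject to $|||\nu|||\le1$.
3. Choose $\mu^+:=\mu\exp(\pm\gamma)$, and put $w_j^+:=(\mu/\mu^+)\,w_j\exp(-\alpha\eta\nu_j/9)$.
4. Obtain $x^+$ from $x$ by one Newton step for $(w^+,\mu^+)$.

**Proposition 3.1** *With either sign in step 3, an iteration maps an admissible triple to an admissible triple, and $\Phi^+\le\max\{\Phi,32Mn^2\}$. Theorem 2.3 applies to the Newton step in step 4.*

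**Proof.** Let $w_\tau:=w\exp(-\tau\alpha\eta\nu/9)$ for $0\le\tau\le1$, and let $r(\tau):=r(x(\mu w_\tau),w_\tau)$. We use the norm belonging to $w$. Since $\|\nu\|_\infty\le M$, the norm belonging to $w_\tau$ differs from it by a factor of at most $\exp(\beta)$. As long as the pair is balanced, Theorem 2.2 gives

$$\dot r(\tau)=\eta(e_\tau-\nu),\qquad|||e_\tau|||\le1-\alpha^2/30.$$

Then $\|\dot r\|_\infty\le2\beta$, so by (3.1) the pair stays balanced up to $\tau=1$.

Passing from $(w_1,\mu)$ to $(w^+,\mu^+)$ changes neither the center nor $\sigma$. It changes each $r_j$ by at most $\gamma$, and hence changes $r$ by at most $2\alpha^3\eta$ in norm. The total change in the residual at the center is therefore

$$r^+-r=\eta(e-\nu),\qquad|||e|||\le1-\alpha^2/40.$$

By the mean value theorem, $\Phi^+-\Phi=\Gamma\eta\,\bar v^\top(e-\nu)$, where $\bar v_j=\sinh(\Gamma\bar r_j)$ for some $\bar r$ between $r$ and $r^+$. Theorem 2.3(iii) and step 1 give $\Gamma\|\bar r-\hat r\|_\infty\le3\alpha^4$. Thus $|\bar v_j-v_j|\le4\alpha^4(|v_j|+1)$.

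Let $V:=v^\top\nu$. Since the norm is monotone, $\sum_j|v_jf_j|\le V|||f|||$ for all $f$. Therefore

$$\Phi^+-\Phi\le\Gamma\eta\big(-\alpha^2V/40+8\alpha^4V+8\alpha^4Mn\big),$$

which is nonpositive if $V\ge Mn$. By (2.5),

$$V\ge\|v\|_1/\sqrt{3m}\ge(\Phi/2-n)/\sqrt{3n}.$$

Hence $\Phi^+\le\Phi$ when $\Phi\ge16Mn^2$. Otherwise, $\Phi^+\le\exp(2\Gamma\beta)\Phi\le32Mn^2$.

Finally, by Theorem 2.2 the center moves a distance of at most $\Gamma^4\eta\le\beta/8$. So $x$ is $\beta$-close to the new center in the new norm. By (3.1), Theorem 2.3 applies, and its part (i) shows that the new triple is admissible. □

### 3.2 Initialization and the iteration bound

We find the initial weights by a fixed-point iteration modelled on that of Cohen and Peng [6].

**Proposition 3.2** *For any $x\in\operatorname{int}C$, weights with $\|r(x,w)\|_\infty\le\alpha^4$ can be found from $O(3^h\ln M)$ rounds of estimates as in step 1.*

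**Proof.** Start with unit weights. Given $w$ and estimates $\hat\sigma$ at $(x,w)$, compute the next weights $w'$, children first, from

$$(w_j')^{2+2\alpha}=w_j^{1+2\alpha}\Big(\hat\sigma_j+\frac1n+\kappa\,w'(T^\circ(j))\Big). \tag{3.2}$$

Suppose first that the estimates are exact, and perturb each $\ln w_i$ by at most $t$. The logarithm of $w_j^{1+2\alpha}(\sigma_j+1/n)$ changes by at most $(1+2\alpha)t$, because $w_j^{1+2\alpha}\sigma_j=\Lambda^{2h(j)}\bar a_j^\top H^{-1}\bar a_j$. If $\ln w'$ changes by at most $t'$ on $T^\circ(j)$, then $\ln w_j'$ changes by at most

$$\frac{(1+2\alpha)t+t'}{2+2\alpha}=t-\frac{t-t'}{2+2\alpha}.$$

Induction from the leaves shows that $\ln w\mapsto\ln w'$ contracts the maximum norm by the factor $1-3^{-h-1}$. A similar induction shows that the estimation errors alter $\ln w'$ by at most $1/M$.

After the first round, all weights lie in $[1/n,4n]$. Indeed, if their maximum $\bar w$ exceeds one, then $\bar w^2\le3+n\bar w$. The successive differences $D_l:=\|\ln w^{l+1}-\ln w^l\|_\infty$ therefore satisfy

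$$D_0\le\ln4n,\qquad D_{l+1}\le(1-3^{-h-1})D_l+2/M.$$

After $O(3^h\ln M)$ rounds, $D_l=O(3^h/M)$. The scores at $w$ and $w'$ then agree within a factor $\exp(O(3^h/M))$. So (3.2) gives $\|r(x,w')\|_\infty=O(3^h/M)\le\alpha^4$. □

We now drop the assumption that the feasible region is bounded. Let $x^0\in F^0(P)$ and $\Delta>0$. By (A2), there is an $R\ge1$ such that every feasible $x$ with $c^\top x\le c^\top x^0+\Delta$ satisfies

$$x_j\le Rx_j^0,\qquad x_{k(j)}-x_j\le R(x^0_{k(j)}-x_j^0),\qquad c^\top x^0+\Delta-c^\top x\le R\Delta \tag{3.3}$$

for all relevant $j$. As in [10], we first follow an artificial path backwards and then follow the true path forwards.

**Theorem 3.1** *Assume (A1)–(A3), and let $x^0\in F^0(P)$, $\Delta$ and $R$ satisfying (3.3) be given. For any $\epsilon>0$, a strictly feasible pair for $(P)$ and $(D)$ with duality gap at most $\epsilon$ can be found in*

$$I=\sqrt m\,(h+\ln4n)^{O(h+1)}\ln(2+R\Delta/\epsilon)$$

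*iterations, applied to a problem with one more variable and one more equation. The count includes initialization.*

**Proof.** Add a childless root $x_0$, with initial value $\Delta$, and the equation $c^\top x+x_0=c^\top x^0+\Delta$. The new feasible region is bounded. In this proof, $m$, $n$ and the parameters refer to the new problem.

Obtain $w^0$ from Proposition 3.2 at $x^0$, and use the cost $c^0:=-\nabla\Psi_{w^0}(x^0)$. Then $x^0$ is the center for $\mu=1$, and $\Phi\le2n$. Iterate with increasing $\mu$ until $\mu\ge n^3M^5R$. By Proposition 3.1, we then have $\Phi\le32Mn^2$.

Next replace $c^0$ by the cost $c^1$ defined by $(c^1)^\top x=-x_0/\Delta$. To analyze the change, move linearly from $c^0$ to $c^1$ with $w$ and $\mu$ fixed. The velocity of the center $x$ has coordinates $P_x(f)$, where

$$f_j=\frac{(c^0-c^1)^\top q^j}{\mu w_j}.$$

The relative changes of $q^j$ at $x$ are at most one in absolute value. By (3.3), those at $x^0$ are at most $R$. Hence $|(c^0)^\top q^j|\le3mR$ by the last formula in (2.1), and $|(c^1)^\top q^j|\le R$.

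While the pair is balanced, it follows that $|||f|||\le M^{-4}$ and $|||P_x(f)|||\le\eta$. By (2.11), $r$ changes by $O(\Gamma\beta)$ in the maximum norm. So the pair stays balanced and $\Phi$ at most doubles. The center moves a distance of at most $\Gamma\eta\le\beta/8$, and one Newton step restores admissibility.

Now iterate with decreasing $\mu$ until $5m\mu\Delta\le\epsilon$. Let $(x,x_0)$ be the point at which the last Newton step is taken, let $(y,y_0)$ be its multiplier, and put $t:=-\Delta y_0$. Multiplied by $\Delta$, the slack in (2.14) is

$$(tc-\Delta A^\top y,\ \ t-1).$$

By Theorem 2.3(ii), $t>1$ and $s:=c-A^\top(\Delta y/t)\in\operatorname{int}C^*$. Moreover, $x^\top s\le\epsilon/t\le\epsilon$.

The two phases take $O(\gamma^{-1}\ln(nMR(2+\Delta/\epsilon)))$ iterations, and $\gamma^{-1}=\sqrt m\,M^3\alpha^{-3}$. This also dominates the number of rounds in Proposition 3.2. □

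We can now make the comparison with [15, Theorem 3.1] under its own hypothesis. Let $\Psi$ be the barrier of [15], the sum of $2p\le2n$ negative logarithms, and let $\|\cdot\|^*_{x}$ be the dual norm of its Hessian.

**Corollary 3.1** *Assume (A1)–(A3) and $h\le1$. Suppose $x^0\in F^0(P)$ and $\mu^0>0$ are given, and some $s^0=c-A^\top y^0$ satisfies $\|s^0/\mu^0+\nabla\Psi(x^0)\|^*_{x^0}\le\frac12$. Then duality gap $\epsilon$ is reached in*

$$\sqrt m\,(\ln4n)^{O(1)}\ln(2+p\mu^0/\epsilon)$$

*iterations.*

**Proof.** By [15, Theorem 2.6], $s^0\in C^*$ and $(x^0)^\top s^0\le\mu^0(2p+\frac12\sqrt{2p})\le3p\mu^0$. Take $\Delta=\mu^0$, and let $x$ be feasible with $c^\top x\le c^\top x^0+\Delta$. Let $t\ge0$ list the ratios of the $2p$ slacks at $x$ to those at $x^0$. Then

$$\tfrac12\|t\|_1\le\|t\|_1-\tfrac12\|t\|_2\le x^\top s^0/\mu^0\le3p+1.$$

For a parent $k$, the ratio $x_k/x_k^0$ is a convex combination of two components of $t$. Also, $c^\top x^0-c^\top x\le3p\mu^0$. So (3.3) holds with $R=6p+2$. □

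### 3.3 The work in an iteration

Step 2 needs no linear algebra. Its constraints bound $\sum_{i\in T}w_i\nu_i^2$ for the subtrees $T$ and for $T=N$. Write $\nu_i=\tau_iv_i/w_i$, with $\nu_i=0$ if $v_i=0$, and start with all $\tau_i=\infty$. Visit the subtrees, children first, and finally $N$. At $T$, replace each $\tau_i$ with $i\in T$ by $\min\{\tau_i,\tau_T\}$, where $\tau_T\le\infty$ is the largest level at which the constraint for $T$ holds.

To verify optimality, assign to $T$ the multiplier $(1/\tau_T-\max_{T'}1/\tau_{T'})^+$. Here $T'$ ranges over the later sets containing $T$, and an empty maximum is zero. These multipliers vanish on slack constraints, and those of the sets containing $i$ sum to $1/\tau_i$. Thus the Karush–Kuhn–Tucker conditions hold. Sorting finds all the levels in $O((h+1)n\ln4n)$ operations.

For the remaining steps we use two known tools. Let $X$ be an $n\times m$ matrix of rank $m$, let $0<\chi<1/2$, and let $\omega>2$ be any exponent for which $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. Each of the following holds with probability at least $1-\chi$.

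- **Random projection** (Spielman and Srivastava [14]). Let $Y$ be a random sign matrix with $l=O(M^2\ln(n/\chi))$ rows, divided by $\sqrt l$. The squared column norms of $YX(X^\top X)^{-1}X^\top$ equal the leverage scores of the rows of $X$ within a factor $\exp(\pm1/(2M))$.
- **Row sampling** (Cohen et al. [4]). In $(\operatorname{nnz}(X)+n+m^\omega)\operatorname{polylog}(n/\chi)$ operations, one can find a diagonal $S\ge0$ with $m\operatorname{polylog}(n/\chi)$ nonzeros such that $\frac12X^\top X\preceq X^\top SX\preceq2X^\top X$. We keep all sampling probabilities in the final round at least $1/n$, so that $S_{jj}\le n$.

**Theorem 3.2** *In the setting of Theorem 3.1, each iteration involves two reduced matrices of order $m+1$. The method has the following implementations.*

*(i) Deterministically, an iteration takes $O(nm^2+(h+1)n\ln4n)$ operations.*

*(ii) With overall success probability at least $1-\chi$, an iteration takes $(h+\ln4n)^{O(h+1)}\ln(I/\chi)$ solves with these matrices, and $O(\operatorname{nnz}(A)+n)$ further operations per solve.*

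*(iii) For fixed $h$, with probability at least $1-\chi$, the problem is solved to gap $\epsilon$ in a total of*

$$\tilde O\big(\sqrt m\,(\operatorname{nnz}(A)+n+m^\omega)\big)$$

*operations. Here $\tilde O$ hides powers of $\ln(n(2+R\Delta/\epsilon)R/\chi)$.*

**Proof.** For (i), form and factor $H$ and $A(\nabla^2\Psi_w)^{-1}A^\top$, and compute $\sigma$ exactly. For (ii), apply random projection to the matrix with rows $\hat a_j^\top$. Each row of $Y$ costs one solve with $H$. We use fresh random bits in each iteration and take a union bound.

For (iii), we precondition each system by row sampling. Richardson iteration then attains relative error $\tau$ in the energy norm in $O(\ln(1/\tau))$ steps. In step 1, this perturbs each estimate of $\sqrt{\sigma_j}$ by at most $\tau\sqrt{n\sigma_j}$.

In step 4, let $GG^\top$ be the sparse Cholesky factorization of $\nabla^2\Psi_w(x)$. Put $X:=G^{-1}A^\top$ and $f:=G^{-1}(c/\mu+\nabla\Psi_w(x))$, where $c$ is the current cost. Then $G^\top d=Xy/\mu-f$ is a least-squares residual. An approximate $y$ gives a vector $u$ within $\tau\|f\|_2$ of it. Replace $u$ by

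$$u-SX(X^\top SX)^{-1}X^\top u.$$

This makes $Ad=0$ hold exactly and changes $u$ by at most $\sqrt{2n}\,\tau\|f\|_2$.

By (2.6) and the bounds on $(c^0)^\top q^j$ and $(c^1)^\top q^j$ above, $\|f\|_2\le(nM)^{O(1)}(1+R/\mu)$. Also, $1/\mu=O(1+m\Delta/\epsilon)$. So $\ln(1/\tau)=\tilde O(1)$ makes all these errors smaller than $(nM)^{-10}$.

Such errors fit within the margin between $\beta/8$ in Theorem 2.3(i) and $\beta/2$ in the definition of admissibility. The proof of Theorem 2.3(ii) uses only the first equation of (2.14) and the bound $O(1/M)$ on the relative changes of $d$. Both hold for the approximate $y$ and the uncorrected step, so the dual solution is also valid. □

For comparison, the cutting-plane method of [9] applied to $(D)$ takes $\tilde O(m(\operatorname{nnz}(A)+n)+m^3)$ operations. Part (iii) improves both terms, since $\omega$ may be taken below $5/2$. General methods that run in about matrix multiplication time, such as [5], remain faster when $n$ is close to $m$.

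Our bounds depend exponentially on the depth. The factor multiplying $\sqrt m$ is polylogarithmic for fixed $h$, and is $n^{o(1)}$ for $h=o(\ln n/\ln\ln n)$. We do not know whether a polylogarithmic factor is possible for forests of arbitrary depth.
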